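# Sharp convergence rates for relaxed stochastic optimization problems under entropic risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxation of almost sure constraints by conditional expectations given an information variable with $K$ values per stage. The problem is to meet a bounded i.i.d. demand over $T$ stages, with constant marginal cost, spare capacity and an entropic risk objective. If the demand has a density, the smallest gap per stage is $(3\sigma/4+o(1))/K$ as $K\to\infty$ and $T/(K\log K)\to\infty$, where $\sigma$ is the standard deviation of the exponentially tilted demand. If the demand takes $r+1$ values, then for almost every choice of these values the gap is $K^{-2r/(2r-1)+o(1)}$ as $K\to\infty$ and $T/K^2\to\infty$. The lower bounds hold for all adapted information variables, and recursive ones attain them.

*Keywords:* Stochastic optimization, Constraint relaxation, Risk measures, Quantization, Diophantine approximation

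## 1. Introduction

An almost sure constraint in a multistage problem stands for one constraint per history of the noise. To make it tractable, one can impose it only conditionally on a summary $Y_t$ of that history. The computational effort then grows with the number $K$ of values of $Y_t$, and we ask how much accuracy $K$ values can give.

Consider the problem of meeting a random demand $\xi_t$ at unit marginal cost,

$$\min_u\ \rho\Big(\sum_{t=1}^T u_t\Big)\quad\text{s.t.}\quad u_t=\xi_t\ \text{ a.s.},\quad t=1,\dots,T, \tag{1}$$

and its relaxation, in which the constraints become

$$\mathbb E[u_t-\xi_t\mid Y_t]=0,\quad t=1,\dots,T. \tag{2}$$

If $\rho$ is the expectation, the relaxation is exact with $K=1$. If $\rho$ is risk averse, it is not: the relaxed producer can produce less after expensive histories and more after cheap ones, provided that $Y_t$ does not tell them apart.

Relaxation (2) underlies Dual Approximate Dynamic Programming (DADP) [1,10]. Leclère [7] proves that it epi-converges when the information converges in the sense of Kudo, allows convex risk measures as objectives, and gives no rate. Brown and Zhang [5] give performance guarantees for history-dependent multipliers in the risk-neutral case. Adding the accumulated cost to the state is a classical device in risk-sensitive control [2]. Finite-memory testing [3,4] also studies small summaries of a random walk, but for the purpose of a final decision. We know of no earlier rate, upper or lower, for (2) with a risk-averse objective.

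We determine the best rate for (1) under entropic risk. For a bounded i.i.d. demand with a density and a long horizon, the gap per stage is asymptotic to $3\sigma/(4K)$. For finitely many demand levels, the rate depends on their arithmetic. Over long horizons it is of order $K^{-4/3}$ for the levels $\{0,1,\sqrt2\}$, and $O(K^{-2})$ for $\{0,1,2\}$.

The idea is that the logarithm of the multiplier is a random walk, which must be both rounded and confined in order to take only $K$ values. The cost of rounding follows the cube-root law of Panter and Dite [8]. The cost of confinement is a Fisher information, as in Donsker and Varadhan [6]. An inequality of Sz.-Nagy [12] balances the two. Most of the work lies in showing that these costs add up, even for summaries that change arbitrarily with time.

Section 2 states the problem and reduces it to a question about relative entropy. Section 3 treats demands with a density, and Section 4 treats finitely many levels. Section 5 draws the consequences for DADP.

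### Notation

We write $D(\cdot\|\cdot)$ for relative entropy and $*$ for convolution. For a density $p$ on $\mathbb R$, set $\operatorname{Ent}(p)=-\int p\log p$ and $I(p)=\int p'^2/p$. Positive constants $c,C$ may change from line to line. They depend on the data of the problem, but not on $K$, $T$ or $Y$.

## 2. Problem statement

The demands $\xi_t$ are i.i.d., bounded and not constant, and they generate the filtration $(\mathcal F_t)$. Controls are adapted and take values in a compact interval that contains the $b$-neighborhood of the support of $\xi_t$, for some $b>0$. The objective is

$$\rho(X)=\gamma^{-1}\log\mathbb E\,e^{\gamma X},\qquad \gamma>0 .$$

With the topology of convergence in probability, this problem satisfies the continuity assumptions of [7, Theorem 5].

**Definition 1.** An *information process of size $K$* is an adapted process $Y$ such that each $Y_t$ takes at most $K$ values. It is *recursive* if $Y_0$ is constant and $Y_t=f_t(Y_{t-1},\xi_t)$ for measurable maps $f_t$.

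Let $v$ be the value of (1) and $v(Y)$ the value of its relaxation (2). Set

$$g(K,T)=\inf_Y\frac{v-v(Y)}T,$$

where $Y$ ranges over the information processes of size $K$. Define $g^{\rm rec}\ge g$ in the same way with recursive processes.

Let $\mathbb Q^*$ have density proportional to $e^{\gamma\sum\xi_t}$. Under $\mathbb Q^*$ the demands are i.i.d., and we call their standard deviation $\sigma$. Put

$$S_t=\gamma(\xi_t-\mathbb E^*\xi_t),\qquad s=\gamma\sigma .$$

The one-stage density of $\mathbb Q^*$ is $e^{S_t+m}$, where $m>0$ is its one-stage relative entropy with respect to $\mathbb P$.

For a probability $\mathbb Q=Z\,\mathbb P$, define

$$Z_t=\mathbb E[Z\mid\mathcal F_t],\qquad X_t=\log Z_t-tm,\qquad \varepsilon_t=X_t-X_{t-1}-S_t .$$

Then $e^{\varepsilon_t}$ is the one-stage density of $\mathbb Q$ with respect to $\mathbb Q^*$. With $\chi(y)=(y-1)e^y+1$, let

$$H_t=\mathbb E_{\mathbb Q}[\varepsilon_t\mid\mathcal F_{t-1}]=\mathbb E^*[\chi(\varepsilon_t)\mid\mathcal F_{t-1}],\qquad h_t=\mathbb E_{\mathbb Q}H_t .$$

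Thus $D(\mathbb Q\|\mathbb Q^*)=\sum_t h_t$.

**Lemma 1.**

1. *If $Y$ is recursive and the density $Z$ is a function of $Y_T$, then $\gamma(v-v(Y))\le D(\mathbb Q\|\mathbb Q^*)$.*
2. *For every $Y$ of size $K$, there are a density $Z$ with $|X_t|\le CT$ and sets $G_t\subset\mathbb R$ of at most $K$ points such that*

$$\gamma(v-v(Y))\ge\sum_{t=1}^T c_t,\qquad c_t:=h_t+c_0\,\mathbb E_{\mathbb Q}\min(e_t,1),$$

*where $e_t=\operatorname{dist}(X_t,G_t)$ and $c_0=\gamma b/2$.*

**Proof.** For every bounded adapted $\delta$, the Gibbs variational principle gives

$$\rho\Big(\sum(\xi_t+\delta_t)\Big)\ge v-\gamma^{-1}D(\mathbb Q\|\mathbb Q^*)+\sum\mathbb E[Z_t\delta_t], \tag{3}$$

with equality when $Z$ is proportional to $e^{\gamma\sum(\xi_t+\delta_t)}$. In case 1, $Z_t$ is a function of $Y_t$ by the Markov property. The last sum therefore vanishes when $\delta=u-\xi$ satisfies (2).

For case 2, minimize the left side of (3) over the adapted $\delta$ with $|\delta_t|\le b$ and $\mathbb E[\delta_t\mid Y_t]=0$. This set is convex and weakly compact in $L^2$, so there is a minimizer $\bar\delta$. Let $Z$ give equality in (3) for $\bar\delta$. Then $|\log Z_t|\le CT$, and by first-order optimality $\bar\delta$ also minimizes $\sum\mathbb E[Z_t\delta_t]$.

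Let $\lambda_t>0$ be a conditional median of $Z_t$ given $Y_t$. Take $\delta_t=-b\operatorname{sign}(Z_t-\lambda_t)$, with the value on ties chosen in $[-b,b]$ so that $\mathbb E[\delta_t\mid Y_t]=0$. Then

$$\mathbb E[Z_t\delta_t]=-b\,\mathbb E_{\mathbb Q}|1-\lambda_t/Z_t| .$$

Let $G_t$ be the set of values of $\log\lambda_t-tm$, and use $|1-e^y|\ge\frac12\min(|y|,1)$. ∎

## 3. Demand with a density

In this section $S_t$ has a density $f$ under $\mathbb Q^*$. No regularity of $f$ is assumed.

### 3.1. Preliminaries

*Comparison of probabilities.* If $D(\mathbb Q\|\mathbb Q')\le B$, Pinsker's inequalities give

$$\|\mathbb Q-\mathbb Q'\|_1\le\sqrt{2B},\qquad \mathbb E_{\mathbb Q}\Big|\log\frac{d\mathbb Q}{d\mathbb Q'}\Big|\le B+\sqrt{2B}. \tag{4}$$

We write $\mathbb Q^{(j)}$ for the probability that agrees with $\mathbb Q$ on $\mathcal F_j$ and draws the later demands independently as under $\mathbb Q^*$. On $\mathcal F_t$, the log-density of $\mathbb Q$ with respect to $\mathbb Q^{(j)}$ is $\varepsilon_{j+1}+\dots+\varepsilon_t$. The corresponding relative entropy is $h_{j+1}+\dots+h_t$.

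*Local limit theorem.* By Prokhorov's theorem [9], the density of a standardized sum of i.i.d. variables having a density and a finite variance converges in $L^1$ to the Gaussian density.

*Fisher information and quantization.* The next lemma is a stable form of a case of Sz.-Nagy's inequality [12].

**Lemma 2.** *For each $\beta>0$ there is $\beta'>0$ with the following property. If $p$ is a positive $C^1$ density with $I(p)<\infty$, and $E$ is a Borel set with $\int_Ep\ge1-\beta'$, then*

$$I(p)\Big(\int_Ep^{1/3}\Big)^3\ge27-\beta .$$

**Proof.** First let $w\in H^1_0(0,1)$ be positive almost everywhere. For $|x|<\pi/2$, put $y(x)=\frac34\int_{-\pi/2}^x\cos^3$ and $W(x)=w(y(x))$. Integrate by parts, noting that the boundary terms vanish because $w(y)=O(\sqrt{y(1-y)})$. By Cauchy–Schwarz,

$$\Big(\int W\sec^2x\,dx\Big)^2=\Big(\int w'\tan x\,dy\Big)^2\le\frac12\int_0^1w'^2 .$$

Hölder's inequality gives

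$$2=\int\cos x\,dx\le\Big(\int W\sec^2x\,dx\Big)^{2/5}\Big(\frac43\int_0^1w^{-2/3}\Big)^{3/5}.$$

Hence

$$\int_0^1w'^2\cdot\Big(\int_0^1w^{-2/3}\Big)^3\ge27. \tag{5}$$

Now let $F$ be the distribution function of $p$ and $w=p\circ F^{-1}\in H_0^1(0,1)$. Then $I(p)=\int w'^2$ and $\int_Ep^{1/3}=\int_{F(E)}w^{-2/3}$.

Suppose the lemma fails. By homogeneity there are $w_i$ with $\int w_i'^2=1$, and sets $E_i\subset(0,1)$ of measure tending to one, such that $\int_{E_i}w_i^{-2/3}\le(27-\beta)^{1/3}$. A subsequence converges uniformly to some $w\in H_0^1$ with $\int w'^2\le1$. For every $M$, passing to the limit gives $\int\min(w^{-2/3},M)\le(27-\beta)^{1/3}$. This contradicts (5). ∎

For $A>0$ and a finite set $G$, let $\psi_G(y)=\min(K\operatorname{dist}(y,G)^2,A)$. Put $R=K^{2/5}$.

**Lemma 3.** *For each $\beta>0$ there is $A$ such that the following holds for large $K$. If $|G|\le K$ and $p$ is a positive $C^1$ density with $|p'|\le p/R$, then*

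$$\frac{Ks^2}8I(p)+\frac12\int\psi_G\,p\ \ge\ \frac{3s}4-\beta .$$

**Proof.** We may assume that the left side is at most $s$. Let $[j,j+1)$ contain $n_j-1$ points of $G$. Together with the endpoints, they cut this interval into at most $n_j$ pieces. A piece of length $l$ contributes at least $2\int_0^{l/2}\min(Ky^2,A)\,dy$ to $\int\psi_G$, and this expression is convex in $l$. Therefore

$$\int_j^{j+1}\psi_G\ge\begin{cases}K/(12n_j^2)&\text{if }n_j\ge\frac12\sqrt{K/A},\\ A/3&\text{otherwise.}\end{cases}$$

Let $E$ be the union of the intervals of the first kind. There are $o(K)$ of them, so their $n_j$ sum to at most $(1+o(1))K$. On each unit interval, $p$ varies by a factor of at most $e^{1/R}$. It follows that $\int_{E^c}p\le7s/A$ for large $K$. By Hölder's inequality,

$$\int\psi_G\,p\ge\frac{1-o(1)}{12K}\Big(\int_Ep^{1/3}\Big)^3 .$$

By the inequality of arithmetic and geometric means, the left side of the claim is at least

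$$(2s-o(1))\Big(\frac{I(p)\,(\int_Ep^{1/3})^3}{192}\Big)^{1/2}.$$

Take $A$ large, apply Lemma 2, and note that $2\sqrt{27/192}=3/4$. ∎

### 3.2. Main result

**Theorem 4.** *Assume that the demand has a density.*

1. *As $K\to\infty$, we have $g^{\rm rec}(K,T)\le(3\sigma/4+o(1))/K$, uniformly in $T$.*
2. *As $K\to\infty$ and $T/(K\log K)\to\infty$, we have $g(K,T)\ge(3\sigma/4-o(1))/K$.*

**Proof of part 1.** Set

$$L=\sqrt{3sK/2},\qquad d(x)=L\cos(x/L),\qquad \theta(x)=-\frac{3\sin(x/L)}{2d(x)} .$$

The states are the grid points $L\arcsin(2j/K-1)$, for $1\le j<K$, and an absorbing state $\dagger$. We start at a grid point $Y_0$ nearest to zero. We take $Z_t=e^{Y_t-Y_0+tm}$ on the grid and $Z_t=0$ at $\dagger$, and choose the transitions so that $Z_t$ is a $\mathbb P$-martingale.

Call a grid point $x$ *interior* if $d=d(x)\ge L^{1/4}$. Within bounded distance of an interior point, consecutive grid points are $(1+o(1))\,3s/d$ apart. All estimates below are uniform in $x$.

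*Interior transitions.* From an interior $x$, move to the grid point nearest to $x+(1+\theta)S_t+\kappa$, where $\theta=\theta(x)$. Then

$$\varepsilon_t=\theta S_t+\kappa+\zeta,$$

with a rounding error $\zeta=O(1/d)$. Since $S_t$ has a density, $\mathbb E^*e^{\varepsilon_t}$ is continuous in $\kappa$. It is below one at $\kappa=-C/d$ and above one at $\kappa=C/d$. Choose $\kappa$ in between so that it equals one. This is the martingale condition.

Between two consecutive grid points, the rounding error has mean zero, and its mean square is one twelfth of their squared distance. Consequently

$$\mathbb E^*\zeta=o(1/d),\qquad \mathbb E^*[S_t\zeta]=o(1/d),\qquad \mathbb E^*\zeta^2=\frac{3s^2+o(1)}{4d^2}.$$

Indeed, these estimates are immediate for a Lipschitz density. They extend to $f$ by approximation in $L^1$, because $d\cdot\zeta$ is bounded.

Expanding $\mathbb E^*e^{\varepsilon_t}=1$ now gives $\kappa=o(1/d)$. Conditionally on $Y_{t-1}=x$, we obtain

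$$H_t=\frac{s^2\theta^2}2+\frac{3s^2+o(1)}{8d^2},\qquad \mathbb E_{\mathbb Q}[Y_t-x]=s^2\theta+o(1/d),\qquad \mathbb E_{\mathbb Q}(Y_t-x)^2=s^2+o(1). \tag{6}$$

*Other transitions.* From a reachable grid point $x$ that is not interior, choose a grid point $x'$ closer to zero with $m/2\le|x'-x|\le m$. Move to $x'$ on an event of $\mathbb P$-probability $e^{-(x'-x+m)}\le1$ determined by $\xi_t$, and to $\dagger$ otherwise. The martingale condition holds, and $H_t\le C$.

All reachable grid points satisfy $d\ge L^{1/4}-C$, so such an $x'$ exists for large $K$. The state $\dagger$ is $\mathbb Q$-null.

*Total cost.* Fix $\beta>0$ and put

$$\varphi=-\tfrac32\log(d/L),\qquad w=L/d\ge1,\qquad \Phi=\varphi+\beta w .$$

Writing $\sin$ for $\sin(x/L)$, we have

$$\varphi'=-\theta,\qquad \varphi''=\frac3{2d^2},\qquad w'=\frac{w\sin}d,\qquad w''=\frac{w(1+\sin^2)}{d^2}.$$

The third derivatives of $\varphi$ and $w$ are $O(w/d^3)$. At an interior point, Taylor's formula and (6) give

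$$H_t+\mathbb E_{\mathbb Q}[\Phi(Y_t)-\Phi(x)]=\frac{9s^2}{8L^2}+\frac w{d^2}\Big(\beta s^2\big(\tfrac12-\sin^2\big)+o(1)\Big).$$

The first term equals $3s/(4K)$. If $\sin^2\ge3/4$, the second term is negative for large $K$. Otherwise $w/d^2\le8/L^2$, and the second term is at most $3\beta s/K$ for large $K$.

At the other reachable points, $d$ increases by at least $m/4$, so $\Phi$ decreases by at least $c\beta\sqrt L$. The left side is then negative.

Sum over $t$. Since $Y_0$ minimizes $\Phi$ on the grid,

$$D(\mathbb Q\|\mathbb Q^*)\le(3/4+3\beta)\,sT/K .$$

Lemma 1 concludes, because $s=\gamma\sigma$ and $\beta$ is arbitrary. ∎

**Proof of part 2.** Take $\mathbb Q$, $G_t$ and $c_t$ from part 2 of Lemma 1. We may assume that $\sum c_t\le sT/K$. Fix $\beta>0$ and take $A$ from Lemma 3.

Let $\mu_t$ be the law of $X_t$ under $\mathbb Q$. Set

$$k(x)=\frac1{\pi R\cosh(x/R)},\qquad p_t=\mu_t*k .$$

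Then $|p_t'|\le p_t/R$. Since $|k^{(j)}|\le CR^{-j}k$, we also have $|(\log p_t)^{(j)}|\le CR^{-j}$ for $j=1,2,3$.

*Step 1: the growth of entropy.* Fix $t$ and let $\varphi=-(\log p_t)*k$, which obeys the same derivative bounds. The inequality $\operatorname{Ent}(p_{t-1})\le-\int p_{t-1}\log p_t$ gives

$$\operatorname{Ent}(p_t)-\operatorname{Ent}(p_{t-1})\ge\mathbb E_{\mathbb Q}[\varphi(X_t)-\varphi(X_{t-1})]. \tag{7}$$

Integration by parts and Jensen's inequality give, respectively,

$$\mathbb E_{\mathbb Q}\varphi''(X_t)=I(p_t),\qquad \mathbb E_{\mathbb Q}\varphi'(X_t)^2\le I(p_t).$$

The functions $\varphi''$ and $\varphi'^2$ are $CR^{-3}$-Lipschitz, and $\mathbb E_{\mathbb Q}|X_t-X_{t-1}|\le C(1+h_t)$ by (4). Hence

$$\mathbb E_{\mathbb Q}\Big[\tfrac14\varphi''(X_{t-1})-\tfrac18\varphi'(X_{t-1})^2\Big]\ge\tfrac18I(p_t)-CR^{-3}(1+h_t). \tag{8}$$

*Step 2: separating the two costs.* Condition on $\mathcal F_{t-1}$, write $x=X_{t-1}$, and drop the index $t$ from $S,\varepsilon,H,e$. We have

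$$\varphi(x+S+\varepsilon)-\varphi(x)=\varphi'(x)(S+\varepsilon)+\tfrac12\varphi''(x)S^2+O\Big(\frac1{R^3}+\frac{|\varepsilon|}{R^2}+\frac{\min(\varepsilon^2,|\varepsilon|)}R\Big).$$

The inequality $e^y\min(y^2,|y|)\le C\chi(y)$ gives $\mathbb E_{\mathbb Q}\min(\varepsilon^2,|\varepsilon|)\le CH$. By (4), $\mathbb E_{\mathbb Q}|\varepsilon|\le H+\sqrt{2H}$ and $\mathbb E_{\mathbb Q}S^2=s^2+O(\sqrt H)$. Therefore

$$\mathbb E_{\mathbb Q}[\varphi(X_t)-\varphi(x)]=\varphi'(x)\,\mathbb E_{\mathbb Q}S+\tfrac12s^2\varphi''(x)+O(H/R+R^{-3}).$$

Now let $\theta=-\varphi'(x)/2$ and

$$\Lambda=\log\mathbb E^*e^{\theta S}=\tfrac12s^2\theta^2+O(R^{-3}).$$

Write $\mathbb E^\theta$ for the expectation under $e^{\theta S-\Lambda}\mathbb Q^*$. The log-density of $\mathbb Q$ with respect to this probability is $\varepsilon'=\varepsilon-\theta S+\Lambda$. So $H=\mathbb E^\theta\chi(\varepsilon')+\theta\,\mathbb E_{\mathbb Q}S-\Lambda$. The terms in $\mathbb E_{\mathbb Q}S$ cancel in the sum

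$$H+\tfrac12\mathbb E_{\mathbb Q}[\varphi(X_t)-\varphi(x)]=\mathbb E^\theta\chi(\varepsilon')+s^2\Big(\tfrac14\varphi''(x)-\tfrac18\varphi'(x)^2\Big)+O(H/R+R^{-3}). \tag{9}$$

*Step 3: the cost of rounding.* We have $X_t=y+\varepsilon'$, where $y=x+(1+\theta)S-\Lambda$. Put $a=\sqrt{\psi_{G_t}(y)/K}$, which is at most $\min(c_0,1)$ for large $K$. We claim that

$$\chi(\varepsilon')+c_0e^{\varepsilon'}\min(e,1)\ge e^{-a}a^2/2 .$$

Recall that $\chi(z)=\int_0^zy e^y\,dy$. This proves the claim if $|\varepsilon'|\ge a$. Otherwise $\min(e,1)\ge a-|\varepsilon'|$, and the left side is at least

$$e^{-a}\big(\varepsilon'^2/2+c_0(a-|\varepsilon'|)\big)\ge e^{-a}a^2/2 .$$

As $\theta\to0$, the density of $(1+\theta)S-\Lambda$ under the tilted probability tends to $f$ in $L^1$. Since $|\theta|\le C/R$ and $\psi_{G_t}\le A$, it follows that

$$\mathbb E^\theta\chi(\varepsilon')+c_0\,\mathbb E_{\mathbb Q}\min(e,1)\ge\frac{\mathbb E^*\psi_{G_t}(x+S)-o(1)}{2K},$$

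uniformly in $x$ and $G_t$. Combine this with (7)–(9), and use $R^{-3}=o(1/K)$:

$$(1+o(1))c_t+\frac{\operatorname{Ent}(p_t)-\operatorname{Ent}(p_{t-1})}2\ge\frac{s^2}8I(p_t)+\frac1{2K}\int\psi_{G_t}\,(\mu_{t-1}*f)-\frac{o(1)}K. \tag{10}$$

*Step 4: replacing $\mu_{t-1}*f$ by $p_t$.* Let $n=\lceil K^{9/10}\rceil$ and, for $t\ge n$, let $B_t=h_{t-n+1}+\dots+h_t$. Apply (4) to $\mathbb Q$ and $\mathbb Q^{(t-n)}$. When $B_t$ is small, these probabilities are close on $\mathcal F_t$. Moreover, the sums of the $\varepsilon_j$ from $t-n+1$ to $t-1$ and to $t$ are small in $L^1(\mathbb Q)$.

Translation is continuous in $L^1$ for $f$, and for $k$ uniformly in $R\ge1$. Hence

$$\|\mu_{t-1}*f-\mu_{t-n}*f^{*n}\|_1\quad\text{and}\quad\|p_t-\mu_{t-n}*f^{*n}*k\|_1$$

tend to zero with $B_t$, uniformly in all other parameters. Also $\|f^{*n}-f^{*n}*k\|_1\to0$ by Prokhorov's theorem, because $\sqrt n/R\to\infty$.

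The average of $B_t$ over $t$ is $O(n/K)=o(1)$, and $n=o(T)$. Thus

$$\frac1T\sum_{t=1}^T\|\mu_{t-1}*f-p_t\|_1\to0 .$$

*Step 5: summation.* Sum (10) over $t$, and apply Step 4 and Lemma 3:

$$(1+o(1))\sum_tc_t+\tfrac12\big(\operatorname{Ent}(p_T)-\operatorname{Ent}(p_0)\big)\ge\Big(\frac{3s}4-\beta-o(1)\Big)\frac TK .$$

We have $\operatorname{Ent}(p_0)\ge0$. Since $|X_T|\le CT$, the Gaussian bound on entropy gives

$$\operatorname{Ent}(p_T)\le\log(C(T+R))=o(T/K).$$

Divide by $\gamma T$ and let $\beta\to0$. ∎

## 4. Finitely many demand levels

Suppose now that the demand takes exactly the values $\xi^0<\dots<\xi^r$, where $r\ge1$, and put $a_j=\xi^j-\xi^0$. For $\tau\ge r-1$, consider the condition

$$\Big|\sum_{j=1}^rk_ja_j\Big|\ge c_a\|k\|_\infty^{-\tau}\qquad\text{for all }k\in\mathbb Z^r\setminus\{0\}, \tag{11}$$

for some $c_a>0$.

By the Borel–Cantelli lemma, almost every vector $a$ satisfies (11) for every $\tau>r-1$. The condition holds with $\tau=r-1$ for badly approximable vectors, for instance $a_j=2^{(j-1)/r}$ (see [11]).

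### 4.1. A technical lemma

**Lemma 5.** *Let $q\ge1$ and $p_1,\dots,p_r$ be integers, and let $\Delta=\max_j|a_j-a_1p_j/q|$. If $\Delta$ and $q/K$ are small enough and $T\ge K^2$, then*

$$g^{\rm rec}(K,T)\le C\big(q^2/K^2+\Delta^2\big).$$

**Proof.** Let $\tilde\xi_t$ be obtained from $\xi_t$ by replacing each $a_j$ by $a_1p_j/q$. Let $\tilde{\mathbb Q}$ have density proportional to $e^{\gamma\sum\tilde\xi_t}$.

Let $Y_t=\tilde\xi_1+\dots+\tilde\xi_t$ as long as this sum has stayed within $w=a_1(K-2)/(2q)$ of its $\tilde{\mathbb Q}$-mean, and $Y_t=\dagger$ afterwards. This process is recursive and has size $K$. The density of $\mathbb Q=\tilde{\mathbb Q}(\,\cdot\mid Y_T\ne\dagger)$ is a function of $Y_T$.

Cut time into blocks of length $\lfloor cw^2\rfloor$, with $c$ small. In each block, with $\tilde{\mathbb Q}$-probability at least $1/6$, the centered sum never moves by more than $w/2$ and its net increment points toward zero. This follows from Kolmogorov's inequality and the Berry–Esseen theorem. If it happens in every block, then $\dagger$ is avoided. Hence

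$$D(\mathbb Q\|\tilde{\mathbb Q})=-\log\tilde{\mathbb Q}(Y_T\ne\dagger)\le C(1+T/w^2).$$

The Gibbs principle, applied to $\log(d\tilde{\mathbb Q}/d\mathbb Q^*)$, gives

$$D(\mathbb Q\|\mathbb Q^*)\le2D(\mathbb Q\|\tilde{\mathbb Q})+\log\mathbb E^*\big(d\tilde{\mathbb Q}/d\mathbb Q^*\big)^2 .$$

The one-stage density of $\tilde{\mathbb Q}$ with respect to $\mathbb Q^*$ is $1+O(\Delta)$ and has mean one. So the last term is at most $CT\Delta^2$, and Lemma 1 concludes. ∎

In particular, if all the ratios $a_j/a_1$ are rational, then $g^{\rm rec}(K,T)=O(K^{-2})$ for $T\ge K^2$.

### 4.2. The exponent

**Theorem 6.** *Assume that the demand takes $r+1$ values.*

1. *If (11) holds with $\tau=r-1$, then for $K\ge C$ and $T\ge CK^2$,*

$$cK^{-2r/(2r-1)}\le g(K,T)\le g^{\rm rec}(K,T)\le CK^{-2r/(2r-1)} .$$

2. *If (11) holds for every $\tau>r-1$, then $g(K,T)$ and $g^{\rm rec}(K,T)$ are both $K^{-2r/(2r-1)+o(1)}$ as $K\to\infty$ and $T/K^2\to\infty$.*

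**Proof.** We bound the gap from both sides under (11), with constants depending on $\tau$. Both exponents are continuous in $\tau$ and equal $2r/(2r-1)$ at $\tau=r-1$, which gives the two statements.

*Upper bound.* The case $r=1$ is Lemma 5 with $q=1$ and $\Delta=0$. Let $r\ge2$. For each integer $\bar q$, Dirichlet's theorem [11] gives $1\le q\le\bar q$ and integers $p_1=q,p_2,\dots,p_r$ with

$$\Delta\le C\bar q^{-1/(r-1)}/q .$$

By the pigeonhole principle, there is a nonzero integer vector $k$ with $\sum k_jp_j=0$ and $\|k\|_\infty\le Cq^{1/(r-1)}$. Then $|\sum k_ja_j|\le r\|k\|_\infty\Delta$, so (11) gives $\Delta\ge cq^{-(\tau+1)/(r-1)}$.

Comparing the two bounds on $\Delta$ yields $q\ge c\bar q^{1/(\tau+2-r)}$. Therefore

$$\Delta\le C\bar q^{-\omega},\qquad \omega=\frac1{r-1}+\frac1{\tau+2-r}.$$

Lemma 5 with $\bar q=\lceil K^{1/(1+\omega)}\rceil$ gives $g^{\rm rec}\le CK^{-2\omega/(1+\omega)}$.

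*Lower bound.* Use part 2 of Lemma 1, and suppose that $\sum c_t\le\eta T$ for a small $\eta>0$. Set

$$N=\lfloor\alpha/\eta\rfloor,\qquad n=\lfloor\alpha'\eta^{-1/(\tau+1)}\rfloor,\qquad \ell=M\sqrt{n\eta}.$$

The constants $\alpha$, $M$ and $\alpha'\le\alpha/4$ are chosen below. Then $n\le N/2$. Assume that $T\ge2N$.

By Markov's inequality over $t\in[N,T]$, some $t$ satisfies

$$\sum_{t-N<j\le t}h_j\le8N\eta,\qquad \sum_{t-n<j\le t}h_j\le8n\eta,\qquad c_t\le8\eta .$$

Let $W_1$ and $E_1$ be the sums of $S_j$ and of $\varepsilon_j$ over $t-N<j\le t-n$. Let $W_2$ and $E_2$ be the same sums over $t-n<j\le t$. Let $\nu\in\mathbb Z^r$ count the occurrences of $\xi^1,\dots,\xi^r$ in the last $n$ stages.

Consider the event

$$\Gamma=\big\{|E_1|\le1,\ \ |E_2|+e_t\le\ell,\ \ \|\nu-\mathbb E^*\nu\|_\infty\le M\sqrt n\big\}.$$

By (4), $\mathbb E_{\mathbb Q}|E_1|\le8\alpha+4\sqrt\alpha$ and $\mathbb E_{\mathbb Q}|E_2|\le12\sqrt{n\eta}$. Also $\mathbb Q(e_t>\ell/2)\le C\sqrt\eta$.

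On $\mathcal F_t$, the probability $\mathbb Q'=\mathbb Q^{(t-N)}$ is within $4\sqrt\alpha$ of $\mathbb Q$ in $L^1$. Under $\mathbb Q'$, Chebyshev's inequality applies to $\nu$. Thus we can fix $\alpha$ small and $M$ large so that $\mathbb Q'(\Gamma)\ge1/2$ for small $\eta$.

By (11), distinct count vectors allowed by $\Gamma$ give values of $W_2$ that are at least $\gamma c_a(2M\sqrt n)^{-\tau}$ apart. Fix $\alpha'$ small enough that this exceeds $2\ell$.

On $\Gamma$, some $z\in G_t$ satisfies $|X_{t-n}+W_2-z|\le\ell$. Since $X_{t-n}=X_{t-N}+W_1+E_1$, this forces

$$|X_{t-N}+W_1-z|\le C\sqrt n .$$

For fixed $z$, the last event belongs to $\mathcal F_{t-n}$. By the Berry–Esseen theorem, its $\mathbb Q'$-probability is at most $C\sqrt{n/N}$.

Given $\mathcal F_{t-n}$, at most one allowed count vector satisfies $|X_{t-n}+W_2-z|\le\ell$. Its multinomial probability is at most $Cn^{-r/2}$. Summing over $z\in G_t$, we obtain

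$$\tfrac12\le CK\,n^{-(r-1)/2}N^{-1/2},\qquad\text{so}\qquad K\ge c\,\eta^{-(\tau+r)/(2\tau+2)} .$$

This is impossible for $\eta=c'K^{-(2\tau+2)/(\tau+r)}$ with $c'$ small. For this choice, $T\ge2N$ follows from $T\ge CK^2$. Hence $g(K,T)\ge\eta/\gamma$. ∎

## 5. Consequences for dual approximate dynamic programming

In DADP, the state space of each subproblem is multiplied by the size $K$ of a recursive information process. Theorem 4 gives the size that relaxation (2) needs on Problem (1) when the demand has a density. For a small gap $\epsilon$ per stage, $(3\sigma/4+o(1))/\epsilon$ states suffice for every horizon. As many are necessary for long horizons, even if $Y_t$ may be recomputed from the whole history at each stage.

It follows that no quantitative version of [7, Theorem 5] covering this problem can give a gap per stage of $o(1/K)$ uniformly in the horizon. The obstruction occurs with a single unit, a constant price and no physical state, where the risk-neutral relaxation is already exact with $K=1$.

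**Remark 1.** The slow rate is an effect of the horizon. For $T=1$, let $Y$ split the range of the demand into $K$ equal intervals, and take $Z=\mathbb E[d\mathbb Q^*/d\mathbb P\mid Y]$. Then $d\mathbb Q/d\mathbb Q^*=1+O(1/K)$, and Lemma 1 gives a gap of $O(K^{-2})$.

**Remark 2.** The matching upper bounds concern Problem (1) only. We do not claim them for systems with storage or variable marginal costs, or for other risk measures.

## References

[1] K. Barty, P. Carpentier, P. Girardeau, Decomposition of large-scale stochastic optimal control problems, RAIRO Oper. Res. 44 (2010) 167–183.

[2] N. Bäuerle, U. Rieder, More risk-sensitive Markov decision processes, Math. Oper. Res. 39 (2014) 105–120.

[3] T. Berg, O. Ordentlich, O. Shayevitz, Statistical inference with limited memory: a survey, arXiv:2312.15225.

[4] M. Braverman, S. Garg, O. Zamir, Tight space complexity of the coin problem, FOCS 2021; ECCC TR21-083.

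[5] D.B. Brown, J. Zhang, Dynamic programs with shared resources and signals: dynamic fluid policies and asymptotic optimality, Oper. Res. 70 (2022) 3015–3033.

[6] M.D. Donsker, S.R.S. Varadhan, Asymptotic evaluation of certain Markov process expectations for large time, I, Comm. Pure Appl. Math. 28 (1975) 1–47.

[7] V. Leclère, Epiconvergence of relaxed stochastic optimization problems, Oper. Res. Lett. 47 (2019) 553–559.

[8] P.F. Panter, W. Dite, Quantization distortion in pulse-count modulation with nonuniform spacing of levels, Proc. IRE 39 (1951) 44–48.

[9] Yu.V. Prokhorov, A local theorem for densities, Dokl. Akad. Nauk SSSR 83 (1952) 797–800.

[10] J. Ramakrishnan, J. Luedtke, A dual approximate dynamic programming approach to multi-stage stochastic unit commitment, arXiv:1801.02259.

[11] W.M. Schmidt, Diophantine Approximation, Lecture Notes in Mathematics, vol. 785, Springer, 1980.

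[12] B. Sz.-Nagy, Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung, Acta Sci. Math. (Szeged) 10 (1941) 64–74.
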